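# Tight approximation thresholds for the knapsack problem with group fairness and concave welfare

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how well the Knapsack Problem with Group Fairness can be approximated when its additive profit is replaced by a welfare function with diminishing returns. For an explicitly given sum of piecewise linear concave functions of additive utilities, we give a randomised pseudo-polynomial algorithm with expected ratio $1-e^{-(1-1/e)}-\varepsilon\approx 0.4685$, for any fixed $\varepsilon>0$. The number of classes is arbitrary, and the capacity and all lower and upper bounds are met exactly. Exceeding $1-e^{-(1-1/e)}$ by any constant is NP-hard, even with small weights and no upper bounds on the classes. We also obtain the exact threshold for classes nested to any fixed depth, and for each Thiele voting rule with completely monotone weights, under a mild computability condition. For example, district budgets lower the threshold of Proportional Approval Voting from $0.7965\ldots$ to exactly $1-1/e$.

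**Keywords** Knapsack problems · Fairness · Participatory budgeting · Dynamic programming · Hardness of approximation

## 1 Introduction

In the Knapsack Problem with Group Fairness (KPGF), each of $n$ items has a weight $w_j$ and a resource consumption $h_j$, and the items are partitioned into classes. A packing is feasible if its weight is at most $c$ and its consumption in each class $k$ lies between $\underline h_k$ and $\bar h_k$. Patel et al. [22] introduced three special cases. Malaguti et al. [19] formulated the general problem and solved it in pseudo-polynomial time for additive profits. Their method first lists the best packings of each class, and then selects one packing per class.

The main application in [19] is participatory budgeting: items are projects, classes are districts, and profits are vote counts. Adding up votes gives a citizen's tenth approved project the same value as her first. Rules designed to represent the electorate use a concave function of each citizen's utility instead. The Chamberlin–Courant rule (CC) counts the citizens who obtain at least one approved project. Proportional Approval Voting (PAV) values a citizen's $i$-th project at $1/i$. With such objectives a class no longer has a best packing, because the value of a packing depends on what is selected elsewhere. Standard rounding methods also fail, because discarding items can violate a lower bound.

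In this paper, we determine what can be achieved for these objectives without relaxing any constraint. Let

$$\kappa(x)=1-e^{-x},\qquad \kappa_d=\underbrace{\kappa\circ\dots\circ\kappa}_{d\text{ times}},\qquad \rho_d=\kappa_d(1).$$

Thus $\rho_1\approx0.6321$, $\rho_2\approx0.4685$ and $\rho_3\approx0.3741$. We allow a fixed number $d$ of nested levels of constraints, such as city, district and neighbourhood. The KPGF has $d=2$. For explicitly given, piecewise linear concave welfare, a randomised pseudo-polynomial algorithm attains expected ratio $\rho_d-\varepsilon$, and ratio $\rho_d+\varepsilon$ is NP-hard. Each level therefore costs exactly one application of $\kappa$. In particular, the loss incurred by a two-stage method is intrinsic to the problem. The same proofs give a formula for the threshold of every completely monotone Thiele rule with a computable representing measure.

Section 2 reviews earlier work. Section 3 formulates the problem and gives the algorithm, and Sect. 4 proves the matching hardness result. Section 5 evaluates the thresholds for specific voting rules, and Sect. 6 lists what remains open.

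## 2 Literature review

We discuss three lines of work: knapsack problems with two-sided bounds, submodular maximisation under related constraints, and voting rules.

### 2.1 Knapsack variants with lower and upper bounds

For additive profits, Patel et al. [22] give approximation algorithms, some of which violate the constraints slightly. They also show that feasibility is NP-hard when numbers are encoded in binary. Hence an algorithm that meets all bounds exactly cannot run in polynomial time unless P = NP. Related additive problems include the knapsack problem with a minimum filling constraint [25] and the multidemand multidimensional knapsack problem [5]. With non-negative data and a fixed number of resources, their feasible sets are instances of our case $d=1$.

### 2.2 Submodular problems with group constraints

A single capacity constraint allows ratio $1-1/e$ for monotone submodular functions [24], which is optimal for coverage [12]. The closest algorithmic work is by Mizrachi et al. [20]. For a constant number of packing and covering constraints, they obtain $1-1/e-\varepsilon$ while violating the covering constraints by a factor $1-\varepsilon$. They also introduce greedy dynamic programming, which stores one promising set per consumption vector. Its basic pseudo-polynomial version violates the covering constraints by a factor of two. Exact bounds can be expressed by paths in a state graph, for which recursive greedy gives a logarithmic ratio in quasi-polynomial time [7]; see also [23].

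Chekuri and Kumar [6] and Farbstein and Levin [11] study coverage with many group budgets, but only with upper bounds. Two-sided bounds on the *number* of items per class have been combined with a knapsack [18] and with a matroid [8]. We know of no earlier constant ratio for coverage with arbitrarily many exact two-sided resource bounds.

Several of our ingredients have precedents. Section 3.1 runs the greedy dynamic program of [20] in random order, with an analysis in the spirit of [1, 3]. Section 3.2 applies the Frank–Wolfe method [15] to a concave relaxation of the type used in [10]. That an $\alpha$-approximate subroutine leads to $1-e^{-\alpha}$ is known from continuous greedy [4]. The difficulty here is to obtain this while keeping integer sums exact, which we resolve with the partition inequality of Sect. 3.3. Recursive composition of covering instances, used in Sect. 4, goes back to Halperin and Krauthgamer [16].

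### 2.3 Problems with similar applications

Fluschnik et al. [14] study knapsack problems with non-additive welfare. Jain et al. [17] study participatory budgeting with spending limits on groups of projects. Under a cardinality constraint alone, Dudycz et al. [9] and Barman et al. [2] determine tight ratios for broad families of Thiele rules. For $d=1$, our threshold is the Poisson concavity ratio of [2].

## 3 Mathematical formulation and algorithm

Each item $j$ has a consumption vector $a_j\in\mathbb N^r$, and we write $a(S)=\sum_{j\in S}a_j$. The items are the leaves of a rooted tree of height at most $d$. Each internal node is a class, identified with the set $C$ of items below it. The *nested KPGF of depth $d$* is

$$\max\ f(S)\qquad\text{subject to}\qquad \underline a_C\le a(S\cap C)\le\bar a_C\quad\text{for every class }C. \tag{1}$$

The KPGF is obtained with $d=2$ and $a_j=(w_j,h_j)$. The vector $a(S)$ takes at most $N=\prod_{i=1}^r(1+\sum_j a_{ji})$ values. *Pseudo-polynomial* means polynomial in $N$ and the input length.

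We consider two families of objectives, defined by an explicit set $V$ of voters.

*Concave welfare.* Given rationals $\lambda_v\ge0$ and $u_{vj}\in[0,1]$, let

$$f(S)=\sum_{v\in V}\lambda_v\min\{1,u_v(S)\},\qquad u_v(S)=\sum_{j\in S}u_{vj}.$$

This includes every sum of non-decreasing, piecewise linear concave functions of non-negative additive utilities that vanish at zero. Indeed, on a bounded interval each such function is a non-negative combination of functions $\min\{1,u/\beta\}$, and truncating the scaled item utilities at one changes nothing.

*Completely monotone Thiele rules.* Voter $v$ approves a set $A_v$ of items, and $f(S)=\sum_v\psi(|S\cap A_v|)$, where

$$\psi(x)=\int_{[0,1]}\frac{1-(1-s)^x}{s}\,\nu(ds) \tag{2}$$

for a probability measure $\nu$. Integrands are extended to $s=0$ by continuity. By Hausdorff's moment theorem, these are exactly the rules with $\psi(0)=0$ and $\psi(1)=1$ whose increments form a completely monotone sequence. We call $\nu$ *computable* if the masses of intervals with rational endpoints are rational and computable in polynomial time. Define

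$$\tau_d(\psi)=\inf_{x\in\{1,2,\dots\}}\ \frac1{\psi(x)}\int_{[0,1]}\frac{\kappa_d(sx)}{s}\,\nu(ds).$$

For CC, $\nu$ is the point mass at one and $\tau_d=\rho_d$.

**Theorem 3.1** *Fix $d,r\ge1$ and $\varepsilon>0$. There is a randomised pseudo-polynomial algorithm that decides the feasibility of (1) without error. On a feasible instance it always returns a feasible packing, whose expected value is at least*

*(a) $(\rho_d-\varepsilon)\,\mathrm{OPT}$ for concave welfare;*

*(b) $(\tau_d(\psi)-\varepsilon)\,\mathrm{OPT}$ for any fixed rule (2) with computable $\nu$.*

Both parts follow from one statement about the auxiliary objective

$$g_\lambda(S)=\sum_v\lambda_v\,y_v(S),\qquad y_v(S)=1-\prod_{j\in S}(1-u_{vj}).$$

**Proposition 3.2** *Fix $d,r\ge1$ and $0<\varepsilon\le1$. A randomised pseudo-polynomial algorithm decides the feasibility of (1) without error and, on a feasible instance, returns a feasible $S$ such that every feasible $O$ satisfies*

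$$\mathbb E\,g_\lambda(S)\ge(1-\varepsilon)\sum_v\lambda_v\,\kappa_d(u_v(O)).$$

*Proof of Theorem 3.1* For (a), note that $y_v(S)\le\min\{1,u_v(S)\}$, and that $\kappa_d(u)\ge\rho_d\min\{1,u\}$ by concavity and monotonicity.

For (b), let $\kappa_0$ be the identity. Then $\kappa_d(u)/u=\prod_{l=0}^{d-1}\int_0^1e^{-t\kappa_l(u)}dt$. Each $\kappa_l$ is 1-Lipschitz, so

$$\frac{\kappa_d(u+\delta)}{u+\delta}\ge e^{-d\delta}\,\frac{\kappa_d(u)}{u}\qquad(u,\delta\ge0). \tag{3}$$

Let $G=\lceil dn/\varepsilon\rceil$ and $s_i=i/G$. Let $\nu_i$ be the mass of $(s_{i-1},s_i]$, with zero included in the first interval. Replace each voter by $G$ voters, of which the $i$-th has weight $\nu_i/s_i$, utility $s_i$ for approved items and utility zero for the others.

The integrand in (2) is non-increasing in $s$, so $g_\lambda\le f$. By (3), the sum on the right-hand side of Proposition 3.2 is at least $e^{-\varepsilon}\tau_d(\psi)f(O)$. Rescaling $\varepsilon$ gives (b). □

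We prove Proposition 3.2 from the leaves upwards. Fix $K\ge1$ and a concave non-decreasing function $b:[0,\infty)\to[0,K]$ with $b(0)=0$. Put

$$B_\lambda(S)=\sum_v\lambda_v\,b(u_v(S)).$$

A *$b$-oracle* for a family $\mathcal R$ of item sets receives any rational weights $\lambda\ge0$ and returns a table. The table has one entry for each $\sigma\in\{a(R):R\in\mathcal R\}$, namely a random member of $\mathcal R$ with consumption $\sigma$. For every $O\in\mathcal R$, the entry at $a(O)$ must have expected $g_\lambda$-value at least $B_\lambda(O)$.

Consider a node with a set $I$ of children. Child $i$ has a non-empty family $\mathcal R_i$ of packings of its own items, together with a $b$-oracle. Let $\mathcal R$ consist of all unions of one packing per child. By adding children with $\mathcal R_i=\{\emptyset\}$, we may assume $\ell=|I|\ge K$. Fix

$$0<\gamma\le\tfrac1{10}\qquad\text{and an integer}\qquad m\ge\max\{49\gamma^{-7},\,(K+4)/\gamma\}.$$

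A *sample* is a subset of $I$ containing each child independently with probability $1/m$. For the analysis only, fix $O=\bigcup_iO_i\in\mathcal R$ and write $O_W=\bigcup_{i\in W}O_i$.

The construction has three steps. A dynamic program is nearly lossless on a sample (Sect. 3.1). Suitable weights make its output serve the voters evenly (Sect. 3.2). Finally, the parts of a random partition of $I$ do almost as well as independent samples (Sect. 3.3), and using a partition keeps the sums exact.

### 3.1 Dynamic programming in random order

For an item set $A$, let $\lambda^A_v=\lambda_v(1-y_v(A))$. For $R$ disjoint from $A$ and any $S$,

$$g_\lambda(A\cup R)=g_\lambda(A)+g_{\lambda^A}(R),\qquad B_{\lambda^A}(S)\ge B_\lambda(S)-Kg_\lambda(A). \tag{4}$$

Procedure $\mathrm{DP}(\lambda,W)$ processes the children in $W\subseteq I$ in uniformly random order. Its table initially contains only $\emptyset$. To process child $i$, it calls the oracle of $i$ with weights $\lambda^A$ for each current entry $A$. Each returned set $R$ gives a candidate $A\cup R$. The new table keeps, for each consumption vector, a candidate of largest $g_\lambda$-value. The final table has an entry at exactly those vectors attained by choosing one packing per child in $W$.

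**Lemma 3.3** *Let $W$ be a sample and $D$ the entry of $\mathrm{DP}(\lambda,W)$ at $a(O_W)$. Then*

$$\mathbb E\,g_\lambda(D)\ge\frac1m\Big(1-\frac Km\Big)B_\lambda(O).$$

*Proof* Run the procedure on all of $I$. Let $W_q$ consist of the first $q$ children, and let $D_q$ be the entry at $a(O_{W_q})$ after $q$ steps. Put $e_q=\mathbb E\,g_\lambda(D_q)$ and $B=B_\lambda(O)$.

Given the first $q$ steps, the next child $i$ is uniform in $I\setminus W_q$. One candidate for $D_{q+1}$ extends $D_q$ by the oracle's entry at $a(O_i)$. Since $b$ is subadditive, (4) gives

$$e_{q+1}-e_q\ge\frac1{\ell-q}\,\mathbb E\sum_{i\notin W_q}B_{\lambda^{D_q}}(O_i)\ge\frac1\ell\Big(\mathbb E\,B_\lambda(O_{I\setminus W_q})-Ke_q\Big).$$

Concavity gives $b(u')\ge(u'/u)\,b(u)$ for $0\le u'\le u$, $u>0$. Hence $\mathbb E\,B_\lambda(O_{I\setminus W_q})\ge(1-q/\ell)B$, and

$$e_{q+1}\ge\Big(1-\frac K\ell\Big)e_q+\frac1\ell\Big(1-\frac q\ell\Big)B.$$

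As $K\le\ell$ and $e_0=0$, induction yields

$$e_q\ge\Big(\frac q\ell-\frac{(K+1)\,q(q-1)}{2\ell^2}\Big)B.$$

A randomly ordered sample is distributed as the first $Q$ children, where $Q$ is an independent binomial variable with parameters $\ell$ and $1/m$. The claim follows from $\mathbb EQ=\ell/m$, $\mathbb E[Q(Q-1)]\le\ell^2/m^2$ and $K\ge1$. □

### 3.2 Voter-specific weights

Let $\eta=m^{-3}$, $T=m^4$ and $x^0=0\in\mathbb R^V$. In round $t=1,\dots,T$, do the following.

1. Choose rationals $\lambda^t_v$ between $(1-1/m)\lambda_ve^{-x_v^{t-1}}$ and $\lambda_ve^{-x_v^{t-1}}$.
2. Draw a fresh sample $W$ and run $\mathrm{DP}(\lambda^t,W)$.
3. Branch over all entries $D_t$ of the resulting table. In each branch set $x^t_v=(1-\eta)x^{t-1}_v+\eta m\,y_v(D_t)$.

There are at most $N^T$ complete branches. We analyse the *correct branch*, in which $D_t$ is always the entry at $a(O_W)$. We have $0\le x^t_v\le m$ and

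$$x^T_v=m\sum_t\pi_t\,y_v(D_t),\qquad\text{where }\pi_t=\eta(1-\eta)^{T-t}\text{ and }\sum_t\pi_t\le1.$$

Let $p_{vt}$ be the conditional expectation of $y_v(D_t)$ given the earlier rounds, and put $P_v=m\sum_t\pi_tp_{vt}$. Write $\Gamma(x)=\sum_v\lambda_v\kappa(x_v)$ and $z_v=b(u_v(O))$.

**Lemma 3.4** *In the correct branch, $\mathbb E\,\Gamma(P)\ge(1-2\gamma)\,\Gamma(z)$.*

*Proof* Fix $t$ and $v$. Abbreviate $x=x_v^{t-1}$ and $y=y_v(D_t)$, and let $\Delta=\eta(my-x)$. Then $|\Delta|\le1$ and $\Delta^2\le\eta^2m(my+x)$. The inequalities $1-e^{-\Delta}\ge\Delta-\Delta^2$ and $xe^{-x}\le\kappa(x)$ give

$$\kappa(x+\Delta)\ge(1-\eta^2m)\,\kappa(x)+\eta e^{-x}\big((1-\eta m)\,my-x\big).$$

Put $\theta=(1-\eta m)(1-1/m)(1-K/m)$. Multiply by $\lambda_v$, sum over $v$, and apply Lemma 3.3 with weights $\lambda^t$. Conditionally on the earlier rounds,

$$\mathbb E\,\Gamma(x^t)\ge(1-\eta^2m)\,\Gamma(x^{t-1})+\eta\,\big\langle\nabla\Gamma(x^{t-1}),\,\theta z-x^{t-1}\big\rangle.$$

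By concavity, the inner product is at least $\Gamma(\theta z)-\Gamma(x^{t-1})\ge\theta\,\Gamma(z)-\Gamma(x^{t-1})$. Solving the recurrence gives

$$\mathbb E\,\Gamma(x^T)\ge\frac{\theta\,(1-e^{-m})}{1+\eta m}\,\Gamma(z)\ge\Big(1-\frac{K+4}m\Big)\Gamma(z)\ge(1-\gamma)\,\Gamma(z). \tag{5}$$

It remains to compare $x^T$ with $P$. The difference $x^T_v-P_v$ is a sum of martingale differences. It has mean zero, and its variance is at most $m^2\sum_t\pi_t^2\,\mathbb E\,p_{vt}\le\eta m\,\mathbb EP_v$. Since $P_v\le m$, we also have $P_v\le(m+1)\kappa(P_v)$. Concavity gives

$$\kappa(x_v^T)\le\kappa(P_v)+(1-\kappa(P_v))(x^T_v-P_v).$$

Taking expectations and using the Cauchy–Schwarz inequality,

$$\mathbb E\,\kappa(x_v^T)\le\mathbb E\,\kappa(P_v)+\sqrt{\mathbb E\,\kappa(P_v)^2\cdot\eta m\,\mathbb EP_v}\le\Big(1+\sqrt{\eta m(m+1)}\Big)\mathbb E\,\kappa(P_v).$$

As $\eta m(m+1)\le2/m\le\gamma^2$, the claim follows from (5). □

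### 3.3 An inequality for random partitions

Assign each element of $I$ independently and uniformly to one of $W_1,\dots,W_m$. Each part is a sample, but the parts are dependent. The next lemma shows that this dependence is nearly harmless. It assumes no monotonicity, which matters because the output of the dynamic program can change arbitrarily when $W$ grows.

**Lemma 3.5** *For every $\varphi:2^I\to[0,1]$, with $p=\mathbb E\,\varphi(W_1)$,*

$$1-\mathbb E\prod_{k=1}^m\big(1-\varphi(W_k)\big)\ge(1-5\gamma)\,\kappa(mp).$$

*Proof* Assume first that $p\le1/(2\sqrt m)$. Let $q_k=\mathbb E\prod_{k'\le k}(1-\varphi(W_{k'}))$, with $q_0=1$. We show that

$$q_k-q_{k+1}\ge(q_k-3\gamma)\,p\qquad\text{for }0\le k\le(1-\gamma)m. \tag{6}$$

The case $k=0$ is immediate. For $k\ge1$, put $Z=\prod_{k'\le k}(1-\varphi(W_{k'}))$ and $W=W_{k+1}$. Then

$$\operatorname{Var}Z\le\mathbb E(1-Z)\le\min\{1,mp\}.$$

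*Step 1: expansion.* Let $\chi_i$ be the indicator of $i\in W$, normalised to mean zero and variance one. The products $\chi_Q=\prod_{i\in Q}\chi_i$ form an orthonormal basis of the functions of $W$ (see [21, Ch. 8]).

Given $W_1,\dots,W_k$, the $\chi_i$ are independent. Element $i$ then lies in $W$ with probability $1/(m-k)$ if it is still unassigned, and with probability zero otherwise. Computing the variance of this probability shows that $\mathbb E[\chi_i\mid W_1,\dots,W_k]=\beta\xi_i$, where the $\xi_i$ are independent with mean zero and variance one, and

$$\beta^2=\frac{k}{(m-1)(m-k)}\le\frac1{\mu^2},\qquad\mu=\sqrt{\gamma m}.$$

Consequently $\mathbb E[Z\chi_Q]=\beta^{|Q|}\,\mathbb E[Z\prod_{i\in Q}\xi_i]$. Write $\mathbb E[Z\mid W]=q_k+L+M$, where $L$ collects the terms with $|Q|=1$ and $M$ those with $|Q|\ge2$. Bessel's inequality gives

$$\mathbb EL^2\le\mu^{-2}\operatorname{Var}Z,\qquad\mathbb EM^2\le\mu^{-4}\operatorname{Var}Z. \tag{7}$$

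*Step 2: the linear terms are bounded below.* We have $L=\sum_iL_i$, where

$$L_i=c_i\big(\mathbf 1[i\in W]-1/m\big),\qquad c_i=\mathbb E[Z\mid i\in W]-\mathbb E[Z\mid i\notin W]\le1.$$

Moving $i$ into $W$ from a part $W_{k'}$ leaves $Z$ unchanged if $k'>k$. If $k'\le k$, it decreases $Z$ by at most $\varphi(W_{k'}\setminus\{i\})$. The expectation of this quantity is $\mathbb E[\varphi(W_1)\mid i\notin W_1]\le2p$. Hence $c_i\ge-2p$, and

$$L_i\ge-\max\{2p,1/m\}\ge-1/\mu.$$

*Step 3: lower tails.* The $L_i$ are independent with mean zero, and $e^t\le1+t+t^2$ for $t\le1$. By (7),

$$\mathbb Ee^{-\mu L}\le e^{\mu^2\mathbb EL^2}\le e^{\operatorname{Var}Z}\le1+2mp.$$

The function $e^t-1-t$ is non-negative everywhere and at least $t^4/24$ for $t\ge0$. At $t=-\mu L$ its expectation is at most $2mp$. Markov's inequality, and Chebyshev's inequality for $M$, give

$$\Pr[L\le-\gamma]+\Pr[M\le-\gamma]\le\frac{48mp}{\mu^4\gamma^4}+\frac{mp}{\mu^4\gamma^2}\le\frac{49p}{\gamma^6m}\le\gamma p.$$

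Thus $\mathbb E[Z\mid W]\ge q_k-2\gamma$ outside an event of probability at most $\gamma p$. Therefore

$$q_k-q_{k+1}=\mathbb E\big[\varphi(W)\,\mathbb E[Z\mid W]\big]\ge(q_k-2\gamma)p-\gamma p,$$

which is (6).

*Step 4: iteration.* Inequality (6) reads $q_{k+1}-3\gamma\le(1-p)(q_k-3\gamma)$. It applies at least $(1-\gamma)m$ times, and $q_k$ is non-increasing. Hence

$$1-q_m\ge(1-3\gamma)\,\kappa((1-\gamma)mp)\ge(1-4\gamma)\,\kappa(mp).$$

If $p>1/(2\sqrt m)$, scale $\varphi$ down until its mean is $1/(2\sqrt m)$. This can only decrease the left-hand side of the lemma, which is therefore at least $(1-4\gamma)\kappa(\sqrt m/2)\ge1-5\gamma$. □

### 3.4 Combining the classes

**Proposition 3.6** *Given $b$-oracles for the families $\mathcal R_i$, there is a $b'$-oracle for $\mathcal R$, where $b'(u)=(1-7\gamma)\,\kappa(b(u))$. For fixed $\gamma$ and $K$, it makes polynomially many (in $N$) calls to each child oracle and uses pseudo-polynomial additional time.*

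*Proof* In each complete branch of Sect. 3.2, draw a random partition $W_1,\dots,W_m$ of $I$. Independently for each $k$, draw an index $t_k$ that equals $t$ with probability at least $\pi_t$, assigning the leftover probability to $t=1$. Run $\mathrm{DP}(\lambda^{t_k},W_k)$, and form all unions of one entry from each of the $m$ tables. For each consumption vector, return a union of largest $g_\lambda$-value over all branches.

Every union belongs to $\mathcal R$, and every vector attainable in $\mathcal R$ occurs. There are at most $N^{T+m}$ unions and at most $(T+m)N^T$ runs of the dynamic program. Each run calls each child oracle at most $N$ times.

Consider the correct branch, and condition on its $T$ rounds. Let $S_k$ be the entry at $a(O_{W_k})$ in the $k$-th table. The set $S=\bigcup_kS_k$ is a candidate at $a(O)$. Define

$$\varphi_v(W)=\mathbb E[\,y_v(S_k)\mid W_k=W\,].$$

This function does not depend on $k$. Since $W_1$ is a sample, $\mathbb E\,\varphi_v(W_1)\ge\sum_t\pi_tp_{vt}=P_v/m$.

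Given the partition, the $m$ runs are independent and use disjoint items. Lemma 3.5 thus gives

$$\mathbb E\,y_v(S)=1-\mathbb E\prod_k(1-\varphi_v(W_k))\ge(1-5\gamma)\,\kappa(P_v).$$

Summing with weights $\lambda_v$, removing the conditioning and applying Lemma 3.4, we obtain $\mathbb E\,g_\lambda(S)\ge(1-7\gamma)\Gamma(z)$, as required. □

*Proof of Proposition 3.2* Choose $K\ge1$ with $e^{-K}\le\varepsilon/2$, and let $\gamma=\varepsilon/(14d)$. Define

$$b_0(u)=\min\{u,K\},\qquad b_l(u)=(1-7\gamma)\,\kappa(b_{l-1}(u)).$$

All these functions are concave, non-decreasing and bounded by $K$, and $b_l\le b_{l-1}$.

A leaf $j$ has the family $\{\emptyset,\{j\}\}$, for which enumeration is a $b_0$-oracle. At a class of height $l$, apply Proposition 3.6 and delete the entries that violate the bounds of the class. This gives a $b_l$-oracle for its feasible packings. The vectors present in a table do not depend on the random choices. The instance is infeasible exactly when some class has an empty table. Otherwise, return the best entry at the root.

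We have $\kappa(\min\{u,K\})\ge(1-e^{-K})\kappa(u)$, and $\kappa(\alpha u)\ge\alpha\kappa(u)$ for $\alpha\in[0,1]$. Hence

$$b_d\ge(1-7\gamma)^d(1-e^{-K})\,\kappa_d\ge(1-\varepsilon)\,\kappa_d.$$

The recursion has constant depth, so the number of calls is pseudo-polynomial and all weights have polynomial encoding length. □

## 4 Complexity results

**Theorem 4.1** *Fix $d\ge1$, a rule $\psi$ of the form (2), and $\varepsilon>0$. It is NP-hard to approximate (1) within ratio $\tau_d(\psi)+\varepsilon$. This holds for feasible instances with one resource, polynomially bounded weights, and no upper bound other than the capacity. For $d=2$, these are KPGF instances with $h_j=w_j$.*

Since CC is a concave welfare function with $\tau_d=\rho_d$, both parts of Theorem 3.1 are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We use the following theorem of Feige [12, Theorem 5.3 and its proof]; see also [13] for the equal set sizes. *For every $\zeta>0$, given an integer $k$ and subsets $U_1,\dots,U_q$ of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish two cases. In a yes-instance, some $k$ of the sets cover $U$. In a no-instance, any $k$ of them leave at least $(1/e-\zeta)|U|$ points uncovered.*

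We may assume that some distribution on the sets covers every point with probability at least $1/k$. This holds in yes-instances and can be checked by linear programming. It implies $k\le q$.

**Lemma 4.2** *In a no-instance, let $A\subseteq\{1,\dots,q\}$ with $|A|\le k$, and let $n_A(\omega)=|\{i\in A:\omega\in U_i\}|$. For uniform $\omega\in U$, every $y\in[0,1]$ and $\zeta<1/e$,*

$$\mathbb E\,(1-y)^{n_A(\omega)}\ge(1-e\zeta)\,e^{-y}.$$

*Proof* Suppose that $j\le k$ sets leave a fraction $\alpha$ of $U$ uncovered. Add $k-j$ independent sets from the above distribution. The expected uncovered fraction is at most $\alpha e^{-(k-j)/k}$ and at least $1/e-\zeta$. Hence $\alpha\ge(1-e\zeta)e^{-j/k}$.

Now keep each set of $A$ independently with probability $y$. The expected uncovered fraction is $\mathbb E(1-y)^{n_A(\omega)}$, and Jensen's inequality gives the claim. □

### 4.1 Lower bounds that act as set-up costs

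Fix an integer $x\ge1$, and let $\Delta_l=(k+1)^{d-l}$ for $0\le l\le d$. We define classes called *gadgets*. Each has one *filler* item, and a gadget of level $l$ has lower bound $L_l$ on its weight.

- A gadget of level 1 contains *real* items $(z,i)$ of weight $(q+1)^z\Delta_0$, for $0\le z<x$ and $1\le i\le q$. Put $\Omega=k\Delta_0\sum_{z<x}(q+1)^z$. Its filler has weight $\Omega-\Delta_1$, and $L_1=\Omega-\Delta_1$.
- A gadget of level $l\ge2$ has $q$ child gadgets of level $l-1$. Its filler has weight $k\Delta_{l-1}-\Delta_l$, and $L_l=qL_{l-1}+k\Delta_{l-1}-\Delta_l$.

For $d\ge2$, the root has $q$ child gadgets of level $d-1$ and capacity $qL_{d-1}+k\Delta_{d-1}$. For $d=1$, the root is a gadget of level 1 with capacity $L_1+\Delta_1$.

The *excess* of a gadget is its packed weight minus its lower bound. A gadget is *idle* if exactly the fillers in its subtree are packed; its excess is then zero. A gadget of level 1 is *active* if it packs no filler and exactly $k$ real items for each $z$. A higher gadget is *active* if its own filler is unpacked, exactly $k$ children are active, and the others are idle. An active gadget of level $l$ has excess $\Delta_l$.

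**Lemma 4.3** *Suppose that all lower bounds within a gadget of level $l$ hold, and that its excess is less than $\Delta_{l-1}$. Then it is idle or active.*

*Proof* For $l=1$, the packed real weight is a multiple of $\Delta_0$. With the filler, it is less than $\Delta_0$ and hence zero. Without the filler, it lies in $[\Omega-\Delta_1,\Omega-\Delta_1+\Delta_0)$ and hence equals $\Omega$. Uniqueness of representations in base $q+1$ then forces $k$ items for each $z$.

For $l\ge2$, the total excess $E$ of the children is less than $(k+1)\Delta_{l-1}=\Delta_{l-2}$. By induction, each child is idle or active, so $E$ is $\Delta_{l-1}$ times the number of active children. With the filler, $E<\Delta_{l-1}$ and no child is active. Without it, $k\Delta_{l-1}-\Delta_l\le E<(k+1)\Delta_{l-1}$ and exactly $k$ children are active. □

For $d\ge2$, the feasible packings are thus exactly those in which at most $k$ children of the root are active and the others are idle. For $d=1$, the root is idle or active.

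### 4.2 Voters

Give each class of height at least two one *slot*. Give each gadget of level 1 one slot for each $z$. A *profile* places a point of $U$ in every slot.

The path from the root to a real item selects child indices $i_d,\dots,i_2$ and then a pair $(z,i_1)$. A profile approves the item if, at each of these $d$ steps, the point in the corresponding slot lies in the set $U_{i_l}$ selected at that step. Fillers are never approved.

Fix an integer $t\ge d$. Take a prime $p$ of polynomial size that exceeds both $t^2|U|$ and the number of slots. Label the slots with distinct elements of $\mathbb F_p$, and identify $U$ with $\{0,\dots,|U|-1\}$. Create one voter for each polynomial over $\mathbb F_p$ of degree less than $t$. Her profile consists of its values at the slots, reduced modulo $|U|$.

There are $p^t$ voters. For a random voter, any $t$ slots are independent. Each slot takes any given value with probability at most $(1+t^{-2})/|U|$, and is therefore within total variation distance $t^{-2}$ of uniform.

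*Proof of Theorem 4.1* Choose $x$ for which the ratio defining $\tau_d(\psi)$ is within $\varepsilon/3$ of its infimum. For constant $d$, $x$ and $t$, the construction has polynomial size and polynomially bounded weights.

*Yes-instances.* Use the $k$ indices of a cover at the root, in every active gadget, and for every $z$. Each voter can follow active children down to level 1, where she approves a packed item for each $z$. The average welfare is at least $\psi(x)$.

*No-instances.* Fix a feasible packing, and let $Z$ be the number of packed items approved by a random voter.

Suppose first that all slots are independent and uniform. For an active gadget of level $l$, define $Z_l$ in the same way, using only its own subtree. We claim that, for every $s\in[0,1]$,

$$1-\mathbb E(1-s)^{Z_l}\le\kappa_l(sx)+(x+l-1)\,e\zeta. \tag{8}$$

For $l=1$, applying Lemma 4.2 to each of the $x$ slots gives $\mathbb E(1-s)^{Z_1}\ge(1-e\zeta)^xe^{-sx}$, which implies (8).

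For $l\ge2$, let $A$ index the active children. Let $y$ be the smaller of one and the right-hand side of (8) at level $l-1$. Independence of the subtrees and Lemma 4.2 give

$$\mathbb E(1-s)^{Z_l}\ge\mathbb E(1-y)^{n_A(\omega)}\ge e^{-y}-e\zeta.$$

Since $\kappa$ is increasing and 1-Lipschitz, (8) follows. The same argument applies at the root, where $|A|\le k$.

We now pass to the actual voters. One can compute $Z$ by reading the root's slot and descending only into active children whose set contains the point just read. Under full independence, each of the at most $k$ active children is entered with probability $1/k$. The expected number of slots read is thus less than $d+x$, and more than $t$ are read with probability at most $(d+x)/t$.

For the actual voters, the transcript of the first $t$ reads is within total variation distance $1/t$ of the fully independent one. Hence

$$1-\mathbb E(1-s)^Z\le\kappa_d(sx)+(x+d)\,e\zeta+\frac{x+d+1}{t}. \tag{9}$$

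We also need a bound for small $s$. At most $xk^d$ real items are packed, and each is approved with probability at most $k^{-d}(1+t^{-2})^d$. For $s\le s_0$, inequality (3) with $u=0$ gives

$$\frac{1-\mathbb E(1-s)^Z}{s}\le\mathbb EZ\le x(1+t^{-2})^d,\qquad\frac{\kappa_d(sx)}s\ge x\,e^{-ds_0x}. \tag{10}$$

Choose $s_0>0$ small, and then $\zeta$ small and $t$ large, depending only on $d$, $x$ and $\varepsilon$. Using (10) for $s\le s_0$ and (9) for $s>s_0$, we can ensure that

$$\frac{1-\mathbb E(1-s)^Z}{s}\le\frac{\kappa_d(sx)}s+\frac\varepsilon3\qquad\text{for all }s\in[0,1].$$

Integrating against $\nu$ and using $\psi(x)\ge1$, the average welfare is at most $(\tau_d(\psi)+2\varepsilon/3)\,\psi(x)$. An approximation with ratio $\tau_d(\psi)+\varepsilon$ therefore distinguishes the two cases. □

## 5 Case study: voting rules with district budgets

The Barcelona model of [19] guarantees each district a minimum expenditure and imposes no district maxima. It has $d=2$, $h_j=w_j$ and only lower bounds on the classes, which is precisely the form used in Theorem 4.1. Table 1 gives the resulting thresholds for three rules.

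**Table 1** Thresholds for randomised pseudo-polynomial algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$

| Rule | Measure $\nu$ | City budget ($d=1$) | District budgets ($d=2$) |
|---|---|---|---|
| Vote count | point mass at 0 | $1$ | $1$ |
| PAV | uniform on $[0,1]$ | $0.7965\ldots$ | $1-1/e$ |
| CC | point mass at 1 | $1-1/e$ | $1-e^{-(1-1/e)}$ |

The first and last rows follow directly from the definition of $\tau_d$. The value for PAV with $d=1$ agrees with the cardinality-constrained threshold of [2, 9].

**Proposition 5.1** *For PAV, $\tau_1=\int_0^1\kappa(u)\,du/u$ and $\tau_2=1-1/e$.*

*Proof* Here $\psi(x)$ is the harmonic number $H_x$. Thus $\tau_d=\inf_xI_d(x)/H_x$, where $I_d(x)=\int_0^x\kappa_d(u)\,du/u$.

The derivatives $\kappa'(u)=e^{-u}$ and $\kappa_2'(u)=\exp(e^{-u}-u-1)$ are convex. Hence $\kappa_d(u)/u=\int_0^1\kappa_d'(tu)\,dt$ is convex for $d=1,2$. For integers $x\ge2$, the midpoint bound and $e^{1/2-x}\le1/(2x)$ give

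$$I_1(x)-I_1(x-1)\ge\frac{\kappa(x-1/2)}{x-1/2}\ge\frac1x.$$

Since $I_1(1)<1$, the infimum for $d=1$ is attained at $x=1$.

For $d=2$, the inequality $\kappa_2\ge\rho_1\kappa$ gives $I_2(x)-I_2(x-1)\ge\rho_1/x$ for $x\ge2$. Moreover, $I_2(1)\ge2\kappa_2(1/2)>0.65>\rho_1$. Hence $I_2(x)\ge\rho_1H_x$ for every $x$. Conversely, $\kappa_2(u)\le\min\{u,\rho_1\}$ gives $I_2(x)\le1+\rho_1\ln x$, so $I_2(x)/H_x$ tends to $\rho_1$. □

## 6 Conclusions

For explicitly given concave welfare, the KPGF has approximation threshold $1-e^{-(1-1/e)}$ in randomised pseudo-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At any fixed depth $d$ the threshold is $\rho_d$. For a completely monotone Thiele rule with a computable measure it is $\tau_d(\psi)$.

The algorithm is of theoretical interest: the degree of its running time is a large power of $d/\varepsilon$, and we report no experiments. Its analysis uses the product form of $y_v$ and does not cover arbitrary monotone submodular functions given by a value oracle. Whether these admit the same ratios in pseudo-polynomial time remains open. For concave Thiele rules that are not completely monotone, we prove only the guarantee $\rho_d-\varepsilon$.
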